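# Split Feasibility Problems on Which Nonnegative Stepsizes and Inertia Never Give Strong Convergence to a Solution from an Infeasible Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study iterations for the problem $Ax\in Q$ that move by nonnegative combinations of the negative gradients of $\frac12 d(Ax,Q)^2$ at the points visited so far. Proximal steps with bounded parameters are also allowed. The coefficients may be chosen by any adaptive rule. Let $A$ be an injective bounded operator on a separable infinite dimensional Hilbert space. If $A$ is neither compact nor surjective, we construct a closed convex cone $Q$ for which the solution set is a proper subspace and every such iteration, from *every* point that is not a solution, stays at a positive distance from that subspace. Both conditions on $A$ are necessary. For compact $A$, the successful starting points can be confined to one ray, and this is optimal. In particular, there is a proximity operator with a unique fixed point none of whose other orbits converges strongly, and there is a convex gradient flow with the same property. We also prove a sharp estimate for extrapolated iterations when the range of $A$ is not closed. It shows that the strong convergence theorem of Jolaoso, Mebawondu and Mewomo fails for every admissible choice of parameters.

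**Keywords:** split feasibility problem, split variational inclusion, inertial method, self adaptive stepsize, strong convergence.

**AMS Subject Classification:** 47J25; 47H09; 65K15; 90C25.

## 1 Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces, $A:H_1\to H_2$ a bounded linear operator and $Q\subseteq H_2$ a closed convex set. We consider the split feasibility problem

$$\text{find } x\in H_1 \text{ such that } Ax\in Q, \tag{1.1}$$

and suppose that its solution set $\Gamma$ is nonempty. This is the case $B_1=0$, $B_2=N_Q$ of Moudafi's split variational inclusion [18], where $N_Q$ is the normal cone operator. The solutions are the minimizers of the convex function $g$, where

$$g(x)=\tfrac12 d(Ax,Q)^2,\qquad G(x):=\nabla g(x)=A^*(I-P_Q)Ax. \tag{1.2}$$

Byrne's CQ method [8] takes constant steps along $-G$. López et al. [17] introduced self adaptive steps, and inertial terms in the manner of Alvarez and Attouch [1] are often added. The general convergence theorems for these methods give weak convergence. Strong convergence is usually obtained by adding an anchor, as in Halpern's iteration [13], or by assuming regularity of the problem [9].

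Jolaoso, Mebawondu and Mewomo [15], following Yen et al. [19], sought strong convergence without either device, for a split inclusion coupled with a paramonotone equilibrium problem. On Problem (1.1), their Algorithm 3 takes the following form.

**Algorithm 1. Inertial Mann-Krasnoselskii algorithm for (1.1)**

**Initialization:** Take $x_0,x_1\in H_1$, $\theta\in[0,1)$, a summable sequence $\epsilon_n\ge0$, and $a_n\in(0,1)$ with $a_n\to\frac12$.

**Step $n$:** Choose $0<\alpha_n\le\theta$ with $\alpha_n\|x_n-x_{n-1}\|^2\le\epsilon_n$, and put

$$w_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad x_{n+1}=a_nx_n+(1-a_n)\big(w_n-\xi_nG(w_n)\big),$$

where $\xi_n=4g(w_n)/\|G(w_n)\|^2$ if $w_n\notin\Gamma$, and $\xi_n\ge 0$ otherwise.

Theorem 1 of [15] asserts strong convergence to a solution. The underlying question is whether good tuning can replace an anchor. Three things can be tuned: the stepsizes, the inertia and the starting point.

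Weak convergence without strong convergence was exhibited by Genel and Lindenstrauss [10] for averaged iterations, by Baillon [2] for gradient flows, by Güler [12] for the proximal point method and by Hundal [14] for alternating projections; see also [4, 5]. The closest result to ours is due to Bauschke and Tung [6]. In their example, FISTA and Nesterov's method with unit stepsize fail to converge strongly for every nonnegative momentum sequence, when started on certain rays. All these constructions follow specially placed orbits. They leave open whether every problem has some nontrivial orbits that do converge strongly. Kopecká and Paszkiewicz [16] obtained norm divergence of products of three orthogonal projections from every nonzero point, but there the order of the projections is chosen, for each point, so as to cause divergence.

Our aim is to show that all three kinds of tuning can fail at once. We use the *forward sequences* of Algorithm 2 below. They include the gradient, heavy ball, Nesterov and standard inertial Krasnoselskii-Mann iterations, with zero initial velocity and arbitrary nonnegative parameters. For $H_1$ separable and infinite dimensional and $A$ injective, we prove the following.

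- If $A$ is neither compact nor surjective, there is a cone $Q$ with $\Gamma\ne H_1$ such that every forward sequence starting outside $\Gamma$ stays at a positive distance from $\Gamma$ (Theorem 1). We know of no earlier example of this kind even for the iterates of one firmly nonexpansive mapping.
- If $A$ is compact, the same can be achieved outside one ray, and exceptional points cannot be avoided (Theorem 2).
- If the range of $A$ is not closed, there is a problem on which, for starting points in a half-space, evaluating $G$ at extrapolated points $w_n$ reduces the squared error by essentially no more than $\sum\|w_n-x_n\|^2$ (Theorem 3). This covers Algorithm 1.

From [10, 14] we borrow the principle that many small turns with square summable angles lose little norm. We apply it to an increasing family of cones with dense union instead of to one curve. This controls all orbits except those on one ray. Coupling infinitely many copies then removes the ray.

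Throughout, $\to$ and $\rightharpoonup$ denote strong and weak convergence, and $t_+=\max\{t,0\}$. We write $\operatorname{cone}E$ for the set of finite nonnegative combinations of elements of $E$, and $\overline{\operatorname{cone}}\,E$ for its closure.

## 2 Preliminaries

We use two standard facts. An operator range of finite codimension is closed, and $\operatorname{ran}A$ is closed if and only if $\operatorname{ran}A^*$ is. Consequently, if $\operatorname{ran}A$ is not closed and $Y\subset H_2$ is a finite dimensional subspace, then

$$\operatorname{ran}A+Y\ne H_2,\qquad \inf\{\|A^*y\|:y\in Y^\perp,\ \|y\|=1\}=0. \tag{2.1}$$

**Lemma 1.** *(see [3, Chapter 6]) Let $L$ be a closed convex cone with polar cone $L^\circ$. Then $I-P_L=P_{L^\circ}$, and for every $x$,*

$$\|x\|^2=\|P_Lx\|^2+d(x,L)^2,\qquad \|P_Lx\|=\max\{\langle l,x\rangle:l\in L,\ \|l\|\le1\}.$$

*Moreover, $d(x-l,L)\ge d(x,L)$ for $l\in L$, since $L+l\subseteq L$.*

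**Lemma 2.** *(Moreau; see [3, Theorem 18.15]) Let $h$ be a convex function on a Hilbert space with nonexpansive gradient. Then $\psi=(h^*-\frac12\|\cdot\|^2)^*$ is proper, convex and lower semicontinuous, and*

$$h(y)=\min_{y'}\big\{\psi(y')+\tfrac12\|y-y'\|^2\big\},\qquad I-\nabla h=\operatorname{prox}_\psi .$$

**Lemma 3.** *Let $A$ be compact and $z\in\Gamma$. Suppose that the closed ball with centre $z$ and radius $\rho$ is not contained in $\Gamma$. Then $g$ attains its maximum over this ball at a point $x\notin\Gamma$ with $\|x-z\|=\rho$ and $G(x)=\beta(x-z)$ for some $\beta>0$.*

*Proof.* The function $g$ is weakly sequentially continuous, so it attains a positive maximum at some $x$. Since $x$ is not a minimizer, $G(x)\neq0$. By convexity, $x$ also maximizes $\langle G(x),\cdot\rangle$ over the ball, which gives the assertion. □

## 3 Main results

The following assumption is in force throughout this section.

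**Assumption 1.** *$H_1$ is separable and infinite dimensional, and $A$ is injective.*

Injectivity is a normalization, because $G(x)$ is orthogonal to $\ker A$ and does not depend on the component of $x$ in $\ker A$.

**Algorithm 2. General forward scheme**

**Initialization:** Take $x_0\in H_1$.

**Step $n$:** Choose $\xi_{n,0},\dots,\xi_{n,n}\ge0$ and $\lambda_n\ge0$, and define $x_{n+1}$ by

$$x_{n+1}=x_n-\sum_{k=0}^n\xi_{n,k}G(x_k)-\lambda_nG(x_{n+1}).$$

We call $\{x_n\}$ a *forward sequence* if it is generated in this way with $\sup_n\lambda_n<\infty$. The numbers $\xi_{n,k}$ may be unbounded, and all coefficients may be chosen with full knowledge of the problem. The restriction on $\lambda_n$ cannot be dropped, since $(I+\lambda G)^{-1}x\to P_\Gamma x$ as $\lambda\to\infty$. Put

$$\Sigma=\big\{x_0:\ \inf_n d(x_n,\Gamma)=0\text{ for some forward sequence starting at }x_0\big\}.$$

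Then $\Gamma\subseteq\Sigma$. From a point outside $\Sigma$, no forward sequence has even a subsequence that converges strongly to a solution.

A sequence that reaches $\Gamma$ can be kept there, so we may replace $\inf$ by $\liminf$ in the definition of $\Sigma$. Also, if $E$ is the set of terms of a forward sequence, then $x_n-x_m\in\operatorname{cone}G(E)$ for $m>n$. Hence

$$\liminf_n\|x_n\|=0\quad\Longrightarrow\quad E\subseteq\overline{\operatorname{cone}}\,G(E). \tag{3.1}$$

**Lemma 4.** *Suppose that $\operatorname{ran}A$ is not closed. Let $Y\subset H_2$ be a finite dimensional subspace with $Y\cap\operatorname{ran}A=\{0\}$, let $p\in H_1$ be a unit vector, and let $s,\tau>0$. There is a unit vector $y\perp Y$ such that*

$$0<\|A^*y\|<s,\qquad \Big\|\frac{A^*y}{\|A^*y\|}-p\Big\|<\tau,\qquad (Y+\mathbb Ry)\cap\operatorname{ran}A=\{0\}.$$

*Proof.* If $x\perp A^*(Y^\perp)$, then $Ax\in Y$ and so $x=0$. Thus $A^*(Y^\perp)$ is dense. Choose $q'\in Y^\perp$ with $A^*q'$ close to $p$. By (2.1), we may add to it a vector $q''\in Y^\perp$ with $\|q''\|$ arbitrarily large and $\|A^*q''\|$ arbitrarily small. Hence the nonzero $q\in Y^\perp$ for which $y=q/\|q\|$ has the first two properties form a nonempty open subset of $Y^\perp$. By (2.1), $Y^\perp\cap(\operatorname{ran}A+Y)$ is a proper subspace of $Y^\perp$, so $q$ can be taken outside it. This gives the third property. □

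**Lemma 5.** *Suppose that $\operatorname{ran}A$ is not closed, and let $0<\delta\le1/20$ and $s>0$. There are an orthonormal sequence $\{y_k\}_{k\ge1}$ in $H_2$, unit vectors $p_k\in H_1$, numbers $\sigma_k>0$ and a nonincreasing sequence $\eta_k>0$ such that $A^*y_k=\sigma_kp_k$, $\sigma_1\le s$, and:*

*(C1) $\{p_k\}$ is dense in the unit sphere of $H_1$;*

*(C2) $\|p_{k+1}-p_k\|\le\eta_k$ and $\sigma_{k+1}\le\eta_k\sigma_k/2$;*

*(C3) $c_n:=d(0,\operatorname{conv}\{p_1,\dots,p_n\})>0$, and the numbers $\delta_n:=4\eta_{n-1}/c_n$ satisfy $\sum_{n\ge2}\delta_n^2\le\delta^2$.*

*Proof.* Each $y_k$ will be supplied by Lemma 4, with $Y$ the span of its predecessors. Choose $y_1$ with $\sigma_1\le s$, and let $\{z_j\}_{j\ge1}$ be dense in the unit sphere.

At stage $j$, suppose that $p_1,\dots,p_m$ have been chosen and $c_m>0$. Take a unit vector $z$ outside their span with $\|z-z_j\|<1/j$. The point of least norm in their convex hull has positive inner product with each $p_i$. Adding a suitable vector orthogonal to their span and normalizing, we obtain a unit vector $u$ and $c>0$ with

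$$\langle u,z\rangle\ge2c,\qquad\langle u,p_i\rangle\ge2c\quad(i\le m).$$

The same bound holds on the shorter great circle arc from $p_m$ to $z$. Divide this arc into $N$ equal parts by points $q_0=p_m,q_1,\dots,q_N=z$. Here $N\ge j$ is so large that $400/(c^2N)\le2^{-j}\delta^2$ and $5/N$ does not exceed any earlier $\eta_k$. Put $\eta_m=\dots=\eta_{m+N-1}=5/N$, and choose $y_{m+1},\dots,y_{m+N}$ successively so that

$$\|p_{m+i}-q_i\|<\min\{c,1/(2N)\},\qquad \sigma_{m+i}\le\eta_{m+i-1}\sigma_{m+i-1}/2 .$$

Consecutive vectors are at distance at most $(\pi+1)/N$, which gives (C2). Since $c_{m+i}\ge c$, this stage adds at most $400/(c^2N)$ to the sum in (C3). Finally, $\|p_{m+N}-z_j\|<2/j$, which gives (C1). □

Given these data, take

$$Q=\{y\in H_2:\langle y,y_k\rangle\le0\text{ for all }k\}. \tag{3.2}$$

By (C1), $\Gamma=\{0\}$. With $\omega_k=\sigma_k^2/\sigma_1^2$, we have $G=\sigma_1^2F$, where

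$$F(x)=\sum_{k\ge1}\omega_k\langle p_k,x\rangle_+\,p_k .$$

The sequence $\omega_k$ decreases from $\omega_1=1$. Conditions (C2) and (C3) give

$$\eta_n\le\frac\delta4,\qquad \eta_n\le\frac{c_n}4,\qquad \sum_{k>n}\omega_k\le\tfrac12\eta_n^2\omega_n\qquad(n\ge1). \tag{3.3}$$

Let $L_n$ be the closure of the set of vectors $\sum_k\mu_kp_k$ whose coefficients are nonnegative, summable and satisfy

$$\sum_{k>m}\mu_k\le\eta_m\sum_{k\le m}\mu_k\qquad\text{for all }m\ge n. \tag{3.4}$$

These are closed convex cones, $L_1\subseteq L_2\subseteq\cdots$, and

$$p_1\in L_1\subseteq\{t(p_1+r):t\ge0,\ \|r\|\le\eta_1\}. \tag{3.5}$$

For $x\ne0$, let $\nu(x)$ be the least $n$ with $\max_{k\le n}\langle p_k,x\rangle>\eta_n\|x\|$. It exists by (C1). Put $\nu(0)=1$.

The next lemma says that a gradient outside $L_{n-1}$ can be obtained only at a point that is almost polar to $L_n$.

**Lemma 6.** *Let $x\in H_1$ and $n=\nu(x)$.*

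*(i) $F(x)\in L_n$.*

*(ii) If $n\ge2$, then $\|P_{L_n}x\|\le\delta_n\|x\|$ and $\|F(x)\|\le\delta_n\|x\|$.*

*(iii) If $x\in L_n$, then $n=1$. In particular, $F(L_1)\subseteq L_1$.*

*Proof.* We may assume $x\neq0$.

(i) Put $\mu_k=\omega_k\langle p_k,x\rangle_+$. For $m\ge n$, the definition of $\nu$ gives $\sum_{k\le m}\mu_k\ge\omega_m\eta_m\|x\|$. By (3.3), $\sum_{k>m}\mu_k\le\eta_m^2\omega_m\|x\|$. Thus (3.4) holds.

(ii) By minimality of $n$, we have $\langle p_k,x\rangle\le\eta_{n-1}\|x\|$ for $k<n$. By (C2), $\langle p_n,x\rangle\le2\eta_{n-1}\|x\|$. Let $l=\sum\mu_kp_k$ have nonnegative coefficients satisfying (3.4), and put $\bar\mu=\sum_{k\le n}\mu_k$. Then

$$\langle l,x\rangle\le3\eta_{n-1}\bar\mu\|x\|,\qquad \|l\|\ge(c_n-\eta_n)\bar\mu\ge\tfrac34c_n\bar\mu .$$

Hence $\langle l,x\rangle\le\delta_n\|l\|\|x\|$ on $L_n$, and Lemma 1 gives the first bound. For the second,

$$\|F(x)\|\le\Big(\eta_{n-1}\sum_{k<n}\omega_k+\sum_{k\ge n}\omega_k\Big)\|x\|\le3\eta_{n-1}\|x\|\le\delta_n\|x\|.$$

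(iii) This follows from (ii), since $\delta_n<1$, and from (i). □

**Lemma 7.** *Suppose that $0\le\lambda_n\le M$ and*

$$x_n-x_{n+1}-\lambda_nF(x_{n+1})\in L_1+\operatorname{cone}\{F(x_0),\dots,F(x_n)\}\qquad(n\ge0).$$

*Then $\|x_n\|\ge\gamma\,d(x_0,L_1)$ for all $n$, where $\gamma>0$ depends only on $M$ and $\delta$. If $\liminf_n\|x_n\|=0$, then every $x_n$ belongs to $L_1$.*

*Proof.* Put $N_n=\max_{k\le n}\nu(x_k)$ and $V_n=d(x_n,L_{N_n})$. If $N_0=1$, then $V_0=d(x_0,L_1)$. Otherwise, Lemmas 1 and 6(ii) give $V_0^2\ge(1-\delta_{N_0}^2)\,d(x_0,L_1)^2$.

If $N_{n+1}=N_n$, then $x_n-x_{n+1}\in L_{N_n}$ by Lemma 6(i), and so $V_{n+1}\ge V_n$.

Suppose instead that $N:=N_{n+1}>N_n$, and write $x=x_{n+1}$. Then $\nu(x)=N\ge2$. Lemma 6 gives $\|F(x)\|\le\delta_N\|x\|$ and $\langle F(x),x\rangle\le\delta_N^2\|x\|^2$. Since $x+\lambda_nF(x)\in x_n-L_{N_n}$, Lemma 1 yields

$$V_n^2\le\|x+\lambda_nF(x)\|^2\le\big(1+(2M+M^2)\delta_N^2\big)\|x\|^2,\qquad V_{n+1}^2\ge(1-\delta_N^2)\|x\|^2 .$$

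Each index $N$ occurs at most once in these estimates. Multiplying them and using (C3), we get

$$\|x_n\|^2\ge V_n^2\ge(1-\delta^2)\exp\big(-(2M+M^2)\delta^2\big)\,d(x_0,L_1)^2 .$$

For the last assertion, suppose inductively that $x_k\in L_1$ for $k<m$. Then $F(x_k)\in L_1$ for $k<m$, so the sequence $\{x_{m+n}\}_{n\ge0}$ also satisfies the hypothesis. The estimate forces $d(x_m,L_1)=0$. □

We can now prove the main theorem.

**Theorem 1.** *Suppose that Assumption 1 holds and that $A$ is neither compact nor surjective. There is a closed convex cone $Q\subset H_2$ such that $\Gamma$ is a closed subspace of infinite codimension and $\Sigma=\Gamma$. That is,*

$$\inf_n d(x_n,\Gamma)>0\quad\text{for every forward sequence with }x_0\notin\Gamma .$$

*If $\operatorname{ran}A$ is closed, one can arrange that $\Gamma=\{0\}$.*

*Proof.* We first construct one problem $(A_0,Q_0)$ with $\Sigma=\Gamma=\{0\}$, and then transfer it to $A$. Put $\kappa_j=2^{-j}/10$ and $s_j=\frac12+2^{-j}$. Then

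$$b_j:=s_j-2\kappa_{j-1}=s_{j+1}+\kappa_j\le1\qquad(j\ge1). \tag{3.6}$$

For each $j\ge1$, apply Lemma 5 to the operator $\operatorname{diag}(1/k)$ on $\ell^2$, with $\delta=\kappa_j$. Mark the resulting objects with a superscript $j$.

Let $X$ be the Hilbert sum of these copies of $\ell^2$, with elements $x=(x^j)$. Let $Z=\ell^2(\mathbb N\times\mathbb N)$, with nonnegative cone $Z_+$. Define $D:X\to Z$ by

$$(Dx)_{j,k}=(\omega^j_k)^{1/2}\langle p^j_k,x^j\rangle .$$

The operator $D$ is bounded by (3.3) and injective by (C1). Its adjoint is injective too, because $(D^*\mu)^j$ is a positive multiple of the image of $\sum_k\mu_{j,k}y^j_k$ under the injective diagonal operator.

Define $\Theta:Z\to Z$ by $(\Theta\mu)_{j,k}=\mu_{j,k}$ for $k\ge2$ and

$$(\Theta\mu)_{j,1}=s_j\mu_{j,1}-\kappa_{j-1}\mu_{j-1,1}-\kappa_j\mu_{j+1,1},\qquad\mu_{0,1}:=0 .$$

Then $\Theta$ is bounded and self-adjoint, $\Theta\ge\frac25I$, and $W=I-\Theta$ has nonnegative entries. Set

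$$A_0=\Theta^{-1/2}D,\qquad Q_0=-\Theta^{-1/2}Z_+ ,$$

and define $g_0$ and $G_0$ by (1.2). Both $A_0$ and $A_0^*$ are injective. The inclusion $A_0x\in Q_0$ means $Dx\le0$, which by (C1) means $x=0$. Finally, put

$$\phi_j(x)=\langle p_1^j,x^j\rangle,\qquad\Lambda=\{x\in X:x^j\in L_1^j\text{ for all }j\}.$$

**Claim 1:** *For all $x\in X$ and all $j$, we have $G_0(x)^j\in F^j(x^j)+\mathbb R_+p_1^j$. If $x\in\Lambda$, then $\|x^j\|\le2\phi_j(x)$, and there are numbers $m_j\ge0$, with $m_0=0$, such that*

$$\phi_j(x)=s_jm_j-\kappa_{j-1}m_{j-1}-\kappa_jm_{j+1},\qquad|\phi_j(G_0(x))-m_j|\le\frac{\kappa_j}{10}m_j. \tag{3.7}$$

We have $Q_0^\circ=\Theta^{1/2}Z_+$. Thus $(I-P_{Q_0})A_0x=\Theta^{1/2}\mu$, where $\mu$ minimizes $\frac12\langle\Theta\mu,\mu\rangle-\langle Dx,\mu\rangle$ over $Z_+$. It follows that

$$G_0(x)=D^*\mu,\qquad\mu=(Dx+W\mu)_+ .$$

Put $m_j=\mu_{j,1}$. The vector $W\mu$ is nonnegative, and its entries with $k\ge2$ vanish. Hence $m_j\ge\phi_j(x)_+$ and

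$$G_0(x)^j=m_jp^j_1+\sum_{k\ge2}\omega^j_k\langle p^j_k,x^j\rangle_+\,p^j_k .$$

This proves the first assertion.

If $x\in\Lambda$, then (3.5) gives $\|x^j\|\le2\phi_j(x)$. In particular $\phi_j(x)\ge0$, so $m_j=\phi_j(x)+(W\mu)_{j,1}$. This is the identity in (3.7). By (3.3), the sum over $k\ge2$ has norm at most $\frac12(\eta_1^j)^2\|x^j\|\le(\eta^j_1)^2m_j\le\kappa_jm_j/10$.

**Claim 2:** *If $E\subseteq\Lambda$ and $E\subseteq\Phi:=\overline{\operatorname{cone}}\,G_0(E)$, then $E\subseteq\{0\}$.*

A homogeneous linear inequality among the $\phi_j$ that holds on $G_0(E)$ holds on $\Phi$, and hence on $E$. By (3.7), each $\phi_j$ is nonnegative on $\Phi$. We show by induction on $j$ that $\phi_j\le\phi_{j+1}$ on $\Phi$.

Fix $j\ge1$ and suppose that this is known for smaller indices. For every $x\in E$, the numbers in Claim 1 satisfy $m_{j-1}\le2m_j$. This is trivial for $j=1$. For $j\ge2$, it follows from $\phi_{j-1}(G_0(x))\le\phi_j(G_0(x))$ and (3.7).

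Suppose that $\phi_{j+1}\ge r\phi_j$ on $\Phi$ for some $r\in[0,1]$, as is the case for $r=0$. For $x\in E$, (3.6) and (3.7) give

$$s_{j+1}m_{j+1}-\kappa_jm_j\ \ge\ \phi_{j+1}(x)\ \ge\ r\phi_j(x)\ \ge\ rb_jm_j-\kappa_jm_{j+1}.$$

Thus $b_jm_{j+1}\ge(rb_j+\kappa_j)m_j$, and so $m_{j+1}\ge(r+\kappa_j)m_j$. Using (3.7) again,

$$\phi_{j+1}(G_0(x))\ge\Big(1-\frac{\kappa_j}5\Big)(r+\kappa_j)\,\phi_j(G_0(x))\ge\Big(r+\frac{\kappa_j}2\Big)\phi_j(G_0(x)).$$

Therefore $\phi_{j+1}\ge(r+\kappa_j/2)\phi_j$ on $\Phi$. After finitely many repetitions the coefficient is at least $1$, which completes the induction.

For $x\in E$, the sequence $\{\phi_j(x)\}_j$ is now nonnegative, nondecreasing and square summable. It must vanish, and so $x=0$ by Claim 1.

**Claim 3:** *For the problem $(A_0,Q_0)$, we have $\Sigma=\{0\}$.*

Let $\{x_n\}$ be a forward sequence with $\liminf\|x_n\|=0$. By Claim 1, each component sequence $\{x_n^j\}_n$ satisfies the hypothesis of Lemma 7. Hence every $x_n$ lies in $\Lambda$. By (3.1) and Claim 2, $x_0=0$.

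**Claim 4:** *The theorem holds if $R=\operatorname{ran}A$ is closed.*

Identify $H_1$ with $X$ by a unitary operator. For small $c>0$, the convex function $h(y)=c\,g_0(A^{-1}y)$ on $R$ has a nonexpansive gradient. Let $\psi$ be given by Lemma 2. Then $\psi\ge h\ge0$. Conjugation preserves positive homogeneity of degree two, so $\psi$ has this property, and $\psi(0)=0$.

The function $\sqrt{2\psi}$ is nonnegative, positively homogeneous and lower semicontinuous, and its sublevel sets are convex. It is therefore convex. Since $R\ne H_2$, there is a unit vector $v\perp R$, and

$$Q=\{y+tv:\ y\in R,\ t\ge\sqrt{2\psi(y)}\}$$

is a closed convex cone. For $y\in R$,

$$d(y,Q)^2=\min_{y'\in R}\{\|y-y'\|^2+2\psi(y')\}=2h(y).$$

Thus $g=c\,g_0$, and Claim 3 gives $\Sigma=\Gamma=\{0\}$.

**Claim 5:** *The theorem holds if $\operatorname{ran}A$ is not closed.*

We use a compression argument of a known type; compare [7]. Since $A^*$ is not compact, there is $c>0$ such that its restriction to every closed subspace of finite codimension has norm greater than $c$. By (2.1) and connectedness, $\|A^*y\|$ takes every value in $(0,c]$ on the unit sphere of such a subspace.

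Enumerate the pairs $(i,k)$ with $i\ge0$ and $k\ge1$. Choose successively unit vectors $u_{i,k}$ with $\|A^*u_{i,k}\|^2=2^{-i}c^2$, each orthogonal to $u$ and $AA^*u$ for all earlier vectors $u$. Both $\{u_{i,k}\}$ and $\{A^*u_{i,k}\}$ are then orthogonal families. Let $U_i:Z\to H_2$ be an isometry taking an orthonormal basis to $\{u_{i,k}\}_k$.

Each $t\in(0,1]$ is a convex combination of two consecutive numbers $2^{-i}$. So there are Borel functions $\chi_i$ on $(0,1]$ with $\sum_i\chi_i(t)^2=1$ and $\sum_i2^{-i}\chi_i(t)^2=t$. The operator $S=A_0A_0^*/\|A_0\|^2$ is injective, so its spectral measure is carried by $(0,1]$. Hence $Uz=\sum_iU_i\chi_i(S)z$ defines an isometry $U:Z\to H_2$, and

$$\|A^*Uz\|^2=c^2\langle Sz,z\rangle=b^2\|A_0^*z\|^2,\qquad b:=c/\|A_0\| .$$

Since $A_0^*$ has dense range, there is an isometry $J:X\to H_1$ with $A^*U=bJA_0^*$. Equivalently, $U^*A=bA_0J^*$.

Put $Q=\{y:U^*y\in Q_0\}$. Then $d(y,Q)=d(U^*y,Q_0)$, and so

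$$g(x)=b^2g_0(J^*x),\qquad J^*G(x)=b^2G_0(J^*x),\qquad\Gamma=\ker J^*,\qquad d(x,\Gamma)=\|J^*x\| .$$

Thus $J^*$ maps forward sequences for $(A,Q)$ to forward sequences for $(A_0,Q_0)$. Claim 3 completes the proof. □

For compact operators some starting points always escape. The next theorem determines how few they can be.

**Theorem 2.** *Suppose that Assumption 1 holds and that $A$ is compact.*

*(i) For every closed convex $Q$ and every $z\in\Gamma$, each sphere centred at $z$ that is not contained in $\Gamma$ meets $\Sigma\setminus\Gamma$.*

*(ii) There are a closed convex cone $Q$ and a unit vector $e$ with $\Gamma=\{0\}$ and $\Sigma=\mathbb R_+e$. Thus each sphere centred at the solution contains exactly one point of $\Sigma$.*

*Proof.* (i) The point $x$ of Lemma 3 satisfies $x-\beta^{-1}G(x)=z$.

(ii) The range of $A$ is not closed, so we may use Lemma 5 and define $Q$ by (3.2). Let $e$ maximize $g$ over the unit ball. By Lemma 3, $\|e\|=1$ and $F(e)=\beta e$ for some $\beta>0$. Since $\langle F(x),x\rangle=2g(x)/\sigma_1^2$, we have $\beta\ge\langle F(p_1),p_1\rangle\ge1$. Every point of $\mathbb R_+e$ can be sent to $0$ in one step, so $\mathbb R_+e\subseteq\Sigma$.

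For $a\ge0$, consider the closed convex cone

$$K_a=\{te+v:\ t\ge0,\ v\perp e,\ \|v\|\le at\}.$$

Lemma 6(i) gives $e\in L_{\nu(e)}$, and then Lemma 6(iii) gives $e\in L_1$. By (3.5), $p_1$ lies within $\eta_1$ of a positive multiple of $e$. Consequently $L_1\subseteq K_1$, and $|\langle p_1,v\rangle|\le\eta_1\|v\|$ for $v\perp e$.

If $x=te+v\in K_a$ with $a\le1$, then (3.3) gives

$$\|F(x)-\beta te\|=\|F(x)-F(te)\|\le\sum_k\omega_k|\langle p_k,v\rangle|\le2\eta_1\|v\|\le\tfrac14\beta at .$$

Therefore $F(K_a)\subseteq K_{a/3}$.

Let $E$ be the set of terms of a forward sequence with $\liminf\|x_n\|=0$. Lemma 7 gives $E\subseteq L_1\subseteq K_1$. By (3.1), $E\subseteq K_a$ implies $E\subseteq K_{a/3}$ whenever $a\le1$. Hence $E\subseteq\bigcap_{a>0}K_a=\mathbb R_+e$. □

*Remark 1.* If $A$ is surjective, then $d(x,\Gamma)\le\|A^{-1}\|\,d(Ax,Q)$. The step $x^+=x-\|A\|^{-2}G(x)$ satisfies the standard inequality $d(x^+,\Gamma)^2\le d(x,\Gamma)^2-\|A\|^{-2}d(Ax,Q)^2$, so $\Sigma=H_1$; compare [9]. Thus, under Assumption 1, a consistent problem with $\Sigma=\Gamma\ne H_1$ exists *if and only if* $A$ is neither compact nor surjective.

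Algorithm 1 evaluates $G$ at $w_n$ and then averages with $x_n$, so it need not generate a forward sequence. Our last theorem measures what can be gained by evaluating $G$ away from the iterates.

**Theorem 3.** *Suppose that Assumption 1 holds and that $\operatorname{ran}A$ is not closed. Let $0<\varepsilon<1$ and $M\ge0$. There are a closed convex cone $Q$ with $\Gamma=\{0\}$ and a unit vector $p$ with the following property. If $\langle p,x_0\rangle\le0$, $r_n\ge0$ and*

$$x_n-x_{n+1}\in\operatorname{cone}\{G(w_0),\dots,G(w_n)\},\qquad\|w_n-x_n\|\le r_n+M\|G(w_n)\|$$

*for all $n$, then*

$$\|x_n\|^2\ge(1-\varepsilon)\|x_0\|^2-(1+\varepsilon)\sum_{k<n}r_k^2\qquad(n\ge0). \tag{3.8}$$

*Proof.* Apply Lemma 5 with $\delta=\varepsilon/20$ and $M\sigma_1^2\le1$. Define $Q$ by (3.2), and take $p=p_1$. Put $N_{-1}=1$, $N_n=\max\{N_{n-1},\nu(w_n)\}$ and $V_n=d(x_n,L_{N_{n-1}})$.

By (3.5), $\|P_{L_1}x_0\|\le\delta\|x_0\|$, so $V_0^2\ge(1-\delta^2)\|x_0\|^2$. By Lemmas 1 and 6(i), $V_{n+1}\ge d(x_n,L_{N_n})$. In particular, $V_{n+1}\ge V_n$ when $N_n=N_{n-1}$.

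Suppose that $N:=N_n>N_{n-1}$. Lemma 6(ii) gives $\|w_n-x_n\|\le r_n+\delta_N\|w_n\|$, and hence $\|w_n\|\le\frac32(\|x_n\|+r_n)$. Therefore

$$\|P_{L_N}x_n\|\le\|P_{L_N}w_n\|+\|w_n-x_n\|\le3\delta_N\|x_n\|+(1+3\delta)r_n .$$

Using $(a+b)^2\le(1+1/\delta)a^2+(1+\delta)b^2$ and $\|x_n\|\ge V_n$, we obtain

$$V_{n+1}^2\ge\|x_n\|^2-\|P_{L_N}x_n\|^2\ge\Big(1-\frac{10\delta_N^2}{\delta}\Big)V_n^2-(1+10\delta)r_n^2 .$$

Each $N$ occurs at most once. By (C3), the factors $1-10\delta_N^2/\delta$ lie in $(0,1]$ and their product is at least $1-10\delta$. Thus

$$\|x_n\|^2\ge V_n^2\ge(1-10\delta)(1-\delta^2)\|x_0\|^2-(1+10\delta)\sum_{k<n}r_k^2,$$

which implies (3.8). □

*Remark 2.* Estimate (3.8) is sharp up to $\varepsilon$. For any consistent problem and any $0\le r<d(x,\Gamma)$, continuity gives $\lambda\ge0$ such that $w=(I+\lambda G)^{-1}x$ satisfies $\|w-x\|=r$. The admissible step $x^+=x-\lambda G(w)=w$ then yields $d(x^+,\Gamma)^2\le d(x,\Gamma)^2-r^2$, because the resolvent is firmly nonexpansive. This is the ball-proximal step of [11].

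## 4 Applications and examples

### 4.1 Self adaptive and inertial methods

In the following schemes, $\xi_n\ge0$ and $\alpha_{n,i}\ge0$ are arbitrary, $\{\lambda_n\}$ is nonnegative and bounded, and

$$w_n=x_n+\sum_{i=1}^n\alpha_{n,i}(x_i-x_{i-1}).$$

In particular $w_0=x_0$, so the initial velocity is zero.

*Example 1.* The scheme $x_{n+1}=w_n-\xi_nG(x_n)$ generates a forward sequence, by induction. It contains the heavy ball method and conjugate gradient methods with nonnegative parameters. Without inertia, it contains the CQ method for (1.1) with any Mann relaxation and any nonnegative stepsize rule, including exact line search and the rule of [17]. It also contains the specialization to (1.1) of the method of [19], as restated in [15, Algorithm 2].

*Example 2.* Let $x_{n+1}=w_n-\xi_nG(w_n)$ or $x_{n+1}=(I+\lambda_nG)^{-1}w_n$. Then the interlaced sequence $x_0,w_0,x_1,w_1,\dots$ is forward, again by induction. This covers Nesterov's method, the inertial Krasnoselskii-Mann iteration for $I-\xi G$, the inertial proximal method [1], and their multi-step versions.

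On the problems of Theorem 1, none of these methods converges strongly to a solution unless it starts at one.

### 4.2 Fixed points, alternating projections and gradient flows

The classical counterexamples now have versions in which every nontrivial orbit fails.

**Corollary 1.** *Let $H$ be a separable infinite dimensional real Hilbert space. There is a convex function $g$ on $H$, with nonexpansive gradient and unique minimizer $0$, such that the following hold for every $x_0\ne0$.*

*(i) The mapping $T=I-\nabla g$ is a proximity operator, $T^nx_0\rightharpoonup0$, and $\inf_n\|T^nx_0\|>0$.*

*(ii) The points $T^nx_0$ are the iterates of alternating projections between the hyperplane $H\times\{0\}$ and a fixed closed convex cone in $H\times\mathbb R$.*

*(iii) Every proximal point sequence for $g$ that starts at $x_0$ and has bounded parameters is bounded away from $0$.*

*(iv) The solution of $\dot x=-\nabla g(x)$, $x(0)=x_0$, is bounded away from $0$.*

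*Proof.* Apply Theorem 1 to $Ax=(x,0)$. Then $T=A^*P_QA$, which is (ii). By Lemma 2, $T$ is a proximity operator, so its iterates converge weakly to its unique fixed point [3]. The lower bounds in (i) and (iii) are cases of Theorem 1.

For (iv), recall from Claim 4 that $H=X$ and $g=c\,g_0$. The norm $\|x(t)\|$ is nonincreasing. Suppose that it tends to $0$. For $t\ge s$, the point $x(t)$ is a limit of explicit Euler approximations starting at $x(s)$. These are forward sequences with $\lambda_n=0$, so Claim 1 and Lemma 7 give

$$\|x^j(t)\|\ge\gamma_j\,d(x^j(s),L_1^j),$$

with $\gamma_j>0$ independent of $s$ and $t$. Hence the trajectory $E$ lies in $\Lambda$. Also, $x(s)=\lim_{t\to\infty}\int_s^t\nabla g(x(u))\,du$ belongs to $\overline{\operatorname{cone}}\,G_0(E)$. Claim 2 gives $x_0=0$, a contradiction. □

By [5, Theorem 3.1], the iterates of a proximity operator with a fixed point differ from their Cesàro means by a strongly null sequence. So the ergodic means of $T$ also fail to converge strongly at every $x_0\ne0$.

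### 4.3 Split variational inclusions and paramonotone equilibria

With $g$ as in Corollary 1, the bifunction $f(x,y)=g(y)-g(x)$ on $H\times H$ is monotone and paramonotone, and its only equilibrium is $0$. The exact subgradient method for $f$, with any nonnegative stepsizes and any Mann relaxation, generates forward sequences. It therefore converges strongly to the equilibrium from no other point.

For the algorithm of [15] we obtain the following.

**Corollary 2.** *Suppose that Assumption 1 holds and that $\operatorname{ran}A$ is not closed. There is a problem with this operator that satisfies [15, Assumption 1] and has the unique solution $0$, and there is a unit vector $p$, with the following property. For every admissible choice of parameters, the iterates of [15, Algorithm 3] satisfy $\inf_n\|x_n\|>0$ whenever*

$$x_0=x_1,\qquad\langle p,x_1\rangle\le0,\qquad\|x_1\|^2>2\sum_n\epsilon_n .$$

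*This remains true if the self adaptive stepsize is replaced by arbitrary $\xi_n\ge0$.*

*Proof.* Take $Q$ and $p$ from Theorem 3 with $\varepsilon=1/3$ and $M=0$. In the notation of [15], set $C=H_1$, $f=0$, $B_1=0$ and $B_2=N_Q$. All the assumptions of [15] hold, every approximate subgradient of $f$ is zero, and the method reduces to Algorithm 1. We have

$$x_n-x_{n+1}=(1-a_n)\big[\alpha_n(x_{n-1}-x_n)+\xi_nG(w_n)\big].$$

Since $x_0=x_1$, induction gives $x_n-x_{n+1}\in\operatorname{cone}\{G(w_1),\dots,G(w_n)\}$. Moreover, $\|w_n-x_n\|^2\le\theta\epsilon_n\le\epsilon_n$. Theorem 3, applied from the index $1$, gives

$$\|x_n\|^2\ge\tfrac23\Big(\|x_1\|^2-2\sum_k\epsilon_k\Big)>0 .\qquad\square$$

Hence [15, Theorem 1] is false in infinite dimensions. No other choice of its parameter sequences, and no other nonnegative stepsize rule, repairs it.

## 5 Conclusions

For an injective operator on a separable infinite dimensional Hilbert space, we have determined how small the set of successful starting points for forward sequences can be. It is always the whole space when the operator is surjective. It can be one ray when the operator is compact. In every other case it can consist of the solutions alone. Stepsizes, nonnegative inertia and the starting point therefore cannot, even together, replace an anchor or a regularity assumption.

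The results do not cover schemes that give earlier gradients negative coefficients, as Halpern's iteration does. The lower bound in Theorem 1 may depend on the sequence. Theorem 3 gives a uniform bound, for starting points in a half-space.
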